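\documentclass[prl,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\SB}{S_{\mathrm{Bethe}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lr}{\le_{\mathrm{lr}}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Belief propagation for linear extensions always converges,\\
and is asymptotically exact on locally treelike graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Belief propagation estimates the number of linear extensions of a partial order by passing probability densities along the edges of a directed acyclic graph. We prove that on every such graph it has a unique fixed point, and that from any positive initial messages it converges in polynomially many sweeps of exact updates. If the graph has $n$ nodes and no undirected cycle shorter than $g$, the Bethe entropy falls short of the true entropy by at most $O(n\ln g/g)$. This bound assumes nothing about degrees, height, or randomness, and it is optimal up to the logarithm. More generally, on every locally treelike sequence of graphs the entropy is correct up to $o(n)$, confirming a prediction of Cantwell and Moore, and the average Wasserstein error of the marginals tends to zero.
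\end{abstract}

\maketitle

Comparisons between objects seldom determine a complete ranking. When we know only that certain objects precede certain others, we would like to know how many rankings remain possible, and where each object is likely to fall. These rankings are the linear extensions of a partial order, and counting them is \#P-complete~\cite{BW}. Markov chains estimate their number in polynomial time~\cite{DFK,KK}. For $n$ objects a convex program determines it within a factor $e^n$~\cite{KahnKim}, and within $e^{o(n)}$ for some dense orders~\cite{interval}.

Cantwell and Moore~\cite{CM} proposed a much lighter method: belief propagation in a spin system with one real variable per object. They observed that it converges quickly, and they predicted that its error is subexponential whenever the graph of comparisons is sparse and locally treelike. Neither property is automatic. For independent sets or colorings, hard constraints produce long-range order once the degrees are large, and belief propagation can then oscillate or give the wrong entropy. Here we prove that ordering constraints cause neither failure, however large the degrees and however the edges are oriented.

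Let $G$ be a directed acyclic graph on $n$ nodes without parallel edges. We write $i\prec j$ when $(i,j)$ is an edge. Degrees, distances, balls, cycles, and girth refer to the underlying undirected graph. The order polytope and its volume are~\cite{Stanley}
\begin{equation}
K_G=\{x\in[0,1]^n: x_i\le x_j\text{ whenever }i\prec j\},\qquad
Z(G)=\operatorname{vol}K_G=\frac{\#\text{ linear extensions}}{n!},
\end{equation}
and the entropy is $S=\ln Z(G)$.

Each edge carries a message in both directions. A message $\mu_{k\to j}$ is a probability density that is continuous and positive on $(0,1)$. Put $m_{k\to j}(x)=\int_0^x\mu_{k\to j}$ if $k\prec j$, and $m_{k\to j}(x)=\int_x^1\mu_{k\to j}$ if $k\succ j$. A sweep $T$ of the algorithm of Ref.~\cite{CM} updates all messages at once by
\begin{equation}
\mu_{j\to i}\propto\prod_{k\in\partial j\setminus i}m_{k\to j},
\label{bp}
\end{equation}
where $\partial j$ is the set of neighbors of $j$. The estimated marginal of $x_j$ is $\mu_j=Z_j^{-1}\prod_{k\in\partial j}m_{k\to j}$, where $Z_j$ normalizes. With $Z_{ij}=\int_0^1 m_{i\to j}\mu_{j\to i}$, the estimated entropy is
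\begin{equation}
\sum_j\ln Z_j-\sum_{i\prec j}\ln Z_{ij}.
\label{bethe}
\end{equation}
At a fixed point this is the usual rewriting of the Bethe entropy $\SB$ in terms of messages. Throughout, $C$ and the constants in $O(\cdot)$ are absolute.

\begin{theorem}\label{conv}
Suppose $G$ has degrees at most $\Delta$, where $\Delta\ge2$, and its longest directed path has $h$ nodes. Let $W=\min(n,\Delta^{2h})$ and $0<\epsilon\le1/2$. Then Eq.~\eqref{bp} has exactly one fixed point. From any initial messages, after $C\Delta^5W^4\ln(n/\epsilon)$ sweeps the messages, the marginals $\mu_j$, and the estimate~\eqref{bethe} are uniformly within $\epsilon$ of their values at that fixed point.
\end{theorem}

\begin{theorem}\label{acc}
Let $R\ge0$ be an integer, let $n_R$ be the number of nodes whose ball of radius $R$ induces a subgraph with a cycle, and suppose $\eta=1/(R+1)+n_R/n\le1$. Then
\begin{equation}
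0\le S-\SB\le n\eta\Big(4\ln\frac1\eta+C\Big).
\label{main}
\end{equation}
In particular, $S-\SB=O(n\ln g/g)$ if $G$ has girth $g$. Conversely, for every even $g\ge4$ there are arbitrarily large graphs of girth $g$ with $S-\SB\ge n/(Cg)$. Finally, let $w_v$ be the Wasserstein-1 distance between the fixed-point marginal $\mu_v$ and the law of $x_v$ for $x$ uniform in $K_G$. Then, for every $G$,
\begin{equation}
\sum_v w_v^2\le\frac{S-\SB}{\pi}.
\label{marg}
\end{equation}
\end{theorem}

The girth bound is the case $R=\lfloor g/2\rfloor-1$. A sequence of graphs is \emph{locally treelike} if $n_R/n\to0$ for each fixed $R$, and then $S-\SB=o(n)$. This includes preferential attachment networks~\cite{BBCS}. It also includes Erd\H{o}s--R\'enyi graphs of mean degree $n^{o(1)}$, even if an adversary chooses the acyclic orientation. Constant mean degree gives the agreement between the quenched and Bethe entropies conjectured in Ref.~\cite{CM}, though we do not study the limit of either one separately.

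The closest earlier result is due to Gamarnik and Ramanan~\cite{GR}. They proved uniqueness for a continuous hard-core model on regular trees, and found its limiting entropy on regular graphs of large girth. Their bipartite case is the case of regular orders of height two and fixed degree. The lower bound in Eq.~\eqref{main} comes from Ruozzi's inequality for attractive models~\cite{Ruozzi}, so our contribution there is the upper bound. Our theorems have analogues for the permanent, where belief propagation converges~\cite{VontobelPerm} and its error is controlled by the girth~\cite{girthperm}.

We first construct a fixed point by monotone iteration, as is done for ferromagnets~\cite{DM,Koehler}. For positive functions on an interval, write $\mu\lr\nu$ if $\nu/\mu$ is nondecreasing. For probability densities this implies stochastic domination. The logarithmic derivative of $m=m_{k\to j}$ is given in terms of $\mu=\mu_{k\to j}$ by
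\begin{equation}
(\ln m)'(x)=\Big[\int_{y<x}\frac{\mu(y)}{\mu(x)}\dd y\Big]^{-1}\ \ (k\prec j),\qquad
(\ln m)'(x)=-\Big[\int_{y>x}\frac{\mu(y)}{\mu(x)}\dd y\Big]^{-1}\ \ (k\succ j).
\label{oneside}
\end{equation}
Both expressions increase with $\mu$ in this order, so $T$ is monotone. We will also use the fact that each depends on $\mu$ on only one side of $x$.

Define $\mu^+$ by deleting the factors with $k\succ j$ from Eq.~\eqref{bp}, and $\mu^-$ by deleting those with $k\prec j$. Since $G$ is acyclic, these recursions terminate. For $k\prec j$ they give $m^+_{k\to j}=x^{N_k}$, where $N_k\le\Delta^h$ counts the directed paths ending at $k$, including the trivial one. The deleted factors are decreasing in the first case and increasing in the second. Induction along directed paths therefore shows that the messages $\mu^t$ after $t$ sweeps satisfy
\begin{equation}
\mu^-\lr\mu^t\lr\mu^+\qquad(t\ge h),
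\label{trap}
\end{equation}
whatever the initial messages. Also $T\mu^+\lr\mu^+$, so $T^t\mu^+$ decreases with $t$. Its functions $m$ converge pointwise, and by Eq.~\eqref{trap} their limits are positive on $(0,1)$. Dominated convergence gives a fixed point, which is smooth by Eq.~\eqref{bp}. Its messages are log-concave, because products and one-sided integrals preserve log-concavity. From now on, messages without a superscript belong to this fixed point.

The fixed point obeys a conservation law. For an edge $i\prec j$ define the contact density $c_{ij}=\mu_{i\to j}\mu_{j\to i}/Z_{ij}$. We have $\mu_i=\mu_{i\to j}m_{j\to i}/Z_{ij}$ and $\mu_j=m_{i\to j}\mu_{j\to i}/Z_{ij}$, so differentiating the product that defines $\mu_v$ gives
\begin{equation}
\mu_v'=\sum_{i\prec v}c_{iv}-\sum_{j\succ v}c_{vj},\qquad\text{and hence}\qquad\sum_v\mu_v(x)=n\ \text{ for all }x.
\label{cons}
\end{equation}
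Thus the numbers $\int c_{ij}$ form a flow, with supply $\mu_v(0)$ and demand $\mu_v(1)$ at each node. The flow through $v$ is at most the combined supply of $v$ and the nodes with a directed path to $v$. The total supply is $n$. Moreover there are at most $\Delta^h$ such nodes, and by Eq.~\eqref{trap} each has a marginal that dominates $N(1-x)^{N-1}$ in the order $\lr$ for some $N\le\Delta^h$, so its supply is at most $\Delta^h$. Therefore
\begin{equation}
\mu_v(x)\le\mu_v(0)+\sum_{i\prec v}\int_0^1c_{iv}\le W.
\label{flow}
\end{equation}

This limits how hard one node can push on another. Let $F_v$ be the distribution function of $\mu_v$. For $i\prec j$ put $r_{ij}=\mu_{i\to j}/m_{i\to j}$ and $q_{ij}=\mu_{j\to i}/m_{j\to i}$. By log-concavity $r_{ij}$ is nonincreasing and $q_{ij}$ is nondecreasing. Differentiation shows that $F_i-F_j=m_{i\to j}m_{j\to i}/Z_{ij}\ge0$, so $r_{ij}(F_i-F_j)=\mu_i\le W$. Also $r_{ij}(x)F_j(x)\le\int_0^xr_{ij}\mu_j=\int_0^xc_{ij}\le W$. Adding these, and arguing symmetrically for $q_{ij}$, we get
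\begin{equation}
r_{ij}\le\frac{2W}{F_i},\qquad q_{ij}\le\frac{2W}{1-F_j}.
\label{soft}
\end{equation}
We claim that the derivatives are bounded too:
\begin{equation}
|r_{ij}'|\le C\Delta^3W^2\ \text{ where }F_i\ge\tfrac14,\qquad
|q_{ij}'|\le C\Delta^3W^2\ \text{ where }F_j\le\tfrac34.
\label{lip}
\end{equation}
By symmetry it suffices to prove the first bound. Equation~\eqref{bp} gives
\[
0\le-r_{ij}'\le r_{ij}^2+\sum_{w\succ i,\;w\ne j}r_{ij}q_{iw}.
\]
If $F_w(x)\le1/2$, the term indexed by $w$ is at most $32W^2$ by Eq.~\eqref{soft}. Otherwise write $\mu_{i\to j}=\nu\,m_{w\to i}$ and let $d=1/(8\Delta W)$. On $[x-d,x]$ we have $F_w\ge1/4$, and hence $F_k\ge1/4$ for all $k\prec w$ and all $k\prec i$. By Eq.~\eqref{soft}, the logarithmic derivatives of $\nu$ and $\mu_{w\to i}$ are at most $1/d$ on this interval. Consequently
\[
m_{i\to j}(x)\ge\iint_{x-d\le a\le b\le x}\nu(a)\mu_{w\to i}(b)\dd a\dd b
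\ge\frac{d^2}{2e^2}\,\nu(x)\mu_{w\to i}(x).
\]
This says that $r_{ij}q_{iw}\le2e^2/d^2$, and Eq.~\eqref{lip} follows.

To turn these estimates into a contraction, we use the fact that ordering constraints survive any increasing change of variables. Write $x=\Phi(z)$, where $\Phi$ and $\varphi$ are the standard normal distribution function and density. The uniform prior becomes a quadratic potential, which pulls any translate of the fixed point back into place. Let $\sigma$ and $u$ be the logarithmic derivatives in $z$ of a message, now a density in $z$, and of its function $m$. Equation~\eqref{oneside} keeps its form, and Eq.~\eqref{bp} becomes
\begin{equation}
\sigma^{t}_{j\to i}(z)=-z+\sum_{k\in\partial j\setminus i}u^{t-1}_{k\to j}(z).
\label{score}
\end{equation}
Let $y_k$ be the median of $\mu_k$ in the new variable. Then $y_i\le y_j$ for $i\prec j$, and $y_k\ge-W$ because $W\Phi(y_k)\ge1/2$. For $i\prec j$ we have $u_{i\to j}=\varphi\,r_{ij}(\Phi)$ and $u_{j\to i}=-\varphi\,q_{ij}(\Phi)$. By Eqs.~\eqref{flow}--\eqref{lip}, $u_{k\to j}$ has Lipschitz constant $\kappa=C\Delta^3W^2$ on $z\ge y_k-1/(4W)$ if $k\prec j$, and on $z\le y_k+1/(4W)$ if $k\succ j$. On the opposite half-lines it may be far steeper. The next lemma lets us ignore them.

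\begin{lemma}\label{prop}
Let $s,\delta\ge0$. Call $k\to j$ good at $(z,t)$ if $u^t_{k\to j}(z+s)\le u_{k\to j}(z)+s/\Delta$. Suppose that for all $t\ge t_0$ this holds when $k\prec j$ and $z\ge y_k+\delta$, and when $k\succ j$ and $z\le y_k+\delta$. Then every message satisfies
\begin{equation}
\sigma^t_{j\to i}(z+s)\le\sigma_{j\to i}(z)
\label{shift}
\end{equation}
for all $z$ and all $t\ge t_0+h$.
\end{lemma}

\begin{proof}
If all messages into $j$ are good at $(z,t-1)$, then Eq.~\eqref{score} gives Eq.~\eqref{shift} at $(z,t)$. So it suffices to show that all messages are good everywhere for $t\ge t_0+h-1$.

Let $k\prec j$, and let $p\le h-1$ be the number of nodes on the longest directed path ending at $k$. We show by induction on $p$ that $k\to j$ is good everywhere for $t\ge t_0+p$. At time $t-1$, the messages into $k$ from nodes $w\prec k$ are good by induction. Those from nodes $w\succ k$ are good on $z\le y_k+\delta$, since $y_w\ge y_k$. Hence Eq.~\eqref{shift} holds for $k\to j$ on that entire half-line, and Eq.~\eqref{oneside} gives $u^t_{k\to j}(z+s)\le u_{k\to j}(z)$ there. The hypothesis covers the other half-line. For $k\succ j$, argue in the same way with the longest path starting at $k$ and the half-line $z\ge y_k+\delta$.
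\end{proof}

We apply the lemma first with $s=4\Delta W$, $\delta=0$, and $t_0=h$. If $k\prec j$ and $z\ge y_k$, then $z+s\ge3\Delta W$. Since $h\le W$, Eq.~\eqref{trap} gives $u^t_{k\to j}(z+s)\le\Delta^h\varphi(z+s)/\Phi(z+s)\le1$, while $u_{k\to j}\ge0$. If $k\succ j$ and $z\le y_k$, then $u^t_{k\to j}\le0$, while $u_{k\to j}(z)\ge-4W$. Thus Eq.~\eqref{shift} holds with $s=4\Delta W$ for $t\ge2h$.

Now suppose Eq.~\eqref{shift} holds for all $t\ge t_0$ with some $s\le4\Delta W$. Set $\gamma=1/(2\Delta\kappa)$ and $\delta=\gamma s\le1/(4W)$. On the half-lines specified in the lemma, Eq.~\eqref{oneside} and the Lipschitz bound give
\[
u^t_{k\to j}(z+s-\delta)\le u_{k\to j}(z-\delta)\le u_{k\to j}(z)+\kappa\delta\le u_{k\to j}(z)+(s-\delta)/\Delta.
\]
So $h$ more sweeps replace $s$ by $(1-\gamma)s$. Reflecting $z$ and reversing the edges gives the matching lower bound. After $h(p+2)$ sweeps, every message therefore lies, in the order $\lr$, between the translates of the fixed-point message by $\pm s_p$, where $s_p=4\Delta W(1-\gamma)^p$.

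It remains to check that the normalizing constants are not too small. The interval where $1/4\le F_j\le3/4$ has length at least $1/(2W)$. Integrating Eq.~\eqref{soft} from the endpoint where $m_{k\to j}=1$ shows that $m_{k\to j}\ge e^{-8W}$ on it. Thus $Z_j\ge e^{-8\Delta W}/(2W)$. Since $m\le1$, both $Z_{ij}$ and the normalizer of $\mu_{j\to i}$ are at least $Z_j$, and $\mu_{j\to i}\le1/Z_j$. It follows that $\|m^t-m\|_\infty\le s_pe^{O(\Delta W)}$. One sweep later, all the errors in Theorem~\ref{conv} are below $\epsilon$, provided $s_p\le\epsilon e^{-C\Delta W}/n$. This takes $O\big(h\gamma^{-1}(\Delta W+\ln(n/\epsilon))\big)$ sweeps, which is within the stated bound. Starting from any other fixed point shows that it equals this one. This proves Theorem~\ref{conv}.

Monotonicity also gives convergence, without a rate, for the Bradley--Terry--Luce model of Ref.~\cite{CM} on any graph and any data. Replace each constraint by a smooth, positive, log-concave weight $f_{ij}(x_j-x_i)$, with $f_{ji}(x)=f_{ij}(-x)$. Then $m_{i\to j}(x)=\int f_{ij}(x-y)\mu_{i\to j}(y)\dd y$. This kernel is totally positive of order two, so $T$ is again monotone~\cite{KR}, and $f_{ij}(x)\lr m_{i\to j}(x)\lr f_{ij}(x-1)$. Iterating from these two extremes gives two ordered fixed points that trap every trajectory in the limit. At either one, $\mu_j(1)-\mu_j(0)$ is the sum over $i$ of the mean of $(\ln f_{ij})'(x_j-x_i)$ under the two-node marginal. Summing over $j$, these terms cancel in pairs. But $\mu(1)-\mu(0)$ is strictly increasing in $\lr$ for densities positive on $[0,1]$, so the two fixed points have the same marginals. The ratios of their functions $m_{i\to j}$ are then nondecreasing with constant product over $i$. Each is therefore constant, and the fixed points coincide.

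We return to partial orders and ask how accurate the fixed point is. Following Vontobel~\cite{VontobelCovers}, we compare $G$ with its lifts. An $L$-lift $H$ has $L$ copies of each node, and replaces each edge by a perfect matching between the copies of its endpoints, directed in the same way.

\begin{lemma}\label{lifts}
There is a sequence of lifts along which $L^{-1}\ln Z(H)\to\SB$. Along it, the marginals of all copies of $v$ under the uniform measure on $K_H$ converge weakly to $\mu_v$, uniformly over the copies.
\end{lemma}

\begin{proof}
We use the rewiring method of Ref.~\cite{BG}. Every finite graph has lifts of arbitrarily large girth. Take one with girth at least $g$ and, by forming disjoint copies, with $L$ sufficiently large. Delete one copy of each edge of $G$, choosing these copies at mutual distance at least $g$. In the resulting graph $H^-$, their endpoints are at mutual distance at least $g-1$. Now add one new copy of every node $v$. For each $k\in\partial v$, join it to the copy of $k$ that just lost its edge to a copy of $v$. The result $H^+$ is an $(L+1)$-lift of girth at least $g$.

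In $H^-$, condition on all coordinates outside the balls of radius $\lfloor g/4\rfloor$ around the endpoints. These balls are trees and become independent. The law at each center is computed by Eq.~\eqref{bp}, starting from indicator functions of intervals at the leaves. The proof of Eq.~\eqref{trap} allows a different positive function at each leaf, and it extends to indicators by approximation. So this law lies stochastically between the corresponding messages of $T^t\mu^-$ and $T^t\mu^+$, with $t=\lfloor g/4\rfloor-h$. By Theorem~\ref{conv}, the joint law of the endpoints tends to the product of the fixed-point messages as $g\to\infty$, uniformly in $H$. Hence
\[
\frac{Z(H)}{Z(H^-)}\to\prod_{i\prec j}Z_{ij},\qquad
\frac{Z(H^+)}{Z(H^-)}\to\prod_vZ_v .
\]
Each repetition of this construction adds $\SB+o(1)$ to $\ln Z$. Let the number of repetitions tend to infinity, and then let $g\to\infty$. The same conditioning, applied to one ball in $H$, proves the claim about marginals.
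\end{proof}

Ruozzi~\cite{Ruozzi} proved that for binary variables and nonnegative log-supermodular factors, the partition function of an $L$-fold cover of a factor graph is at most the $L$th power of the original. To apply this, restrict each $x_v$ to a finite grid and encode it by the bits $1[x_v\ge a]$. The valid encodings form a chain, so any weight on them is log-supermodular. So is each edge constraint, being the indicator of a sublattice. Refining the grid gives, for any continuous functions $f_v$,
\begin{equation}
\int_{K_H}e^{\sum_af_a(x_a)}\dd x\le\Big(\int_{K_G}e^{\sum_vf_v(x_v)}\dd x\Big)^L .
\label{ruozzi}
\end{equation}
Here and below, a node $a$ of $H$ inherits the parameters of the node of $G$ that it copies. Taking $f=0$ in Eq.~\eqref{ruozzi} and using Lemma~\ref{lifts} gives $\SB\le S$.

Our main task is to reverse this inequality. We will show that every lift satisfies
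\begin{equation}
\ln Z(G)-\frac1L\ln Z(H)\le n\eta\Big(4\ln\frac1\eta+C\Big),
\label{reverse}
\end{equation}
which with Lemma~\ref{lifts} completes Eq.~\eqref{main}. The correlation decay in Theorem~\ref{conv} is too slow for this, since its rate depends on the degrees and the height. Instead we reveal a random point of $K_G$ through Gaussian noise of decreasing strength, a device used for mutual information~\cite{GSV} and for mean-field approximations~\cite{Eldan}. We then track how fast the two free energies approach each other.

The noise must be scaled to the room available to each node. Choose intervals $[e_v^-,e_v^+]\subseteq[0,1]$ with $e_u^+\le e_v^-$ whenever $u\prec v$, so as to maximize $\sum_v\ln\ell_v$, where $\ell_v=e_v^+-e_v^-$. This is the convex program of Kahn and Kim~\cite{KahnKim}. Let $J_{uv},J_{0v},J_{v1}\ge0$ be the Lagrange multipliers of the constraints $e_u^+\le e_v^-$, $e_v^-\ge0$, and $e_v^+\le1$. They satisfy
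\begin{equation}
J_{0v}+\sum_{u\prec v}J_{uv}=\frac1{\ell_v}=J_{v1}+\sum_{w\succ v}J_{vw},\qquad\sum_vJ_{v1}=n.
\label{kkt}
\end{equation}
For the last identity, multiply the two expressions for $1/\ell_v$ by $-e_v^-$ and $e_v^+$, sum, and use complementary slackness.

Let $X$ be uniform in $K_G$, and let the $\zeta_v$ be independent standard Gaussians. For $\tau>0$ set $\tau_v=\tau/\ell_v^2$ and $Y_v=X_v+\zeta_v/\sqrt{\tau_v}$. Define
\begin{equation}
\mathcal F_H(\tau)=\frac1L\,\E\ln\int_{K_H}\exp\Big(\sum_a\tau_a\big(Y_ax_a-\tfrac12x_a^2\big)\Big)\dd x,\qquad
D(\tau)=\mathcal F_G(\tau)-\mathcal F_H(\tau),
\end{equation}
where $G$ is regarded as a $1$-lift. The left side of Eq.~\eqref{reverse} is $D(0)=\lim_{\tau\to0}D(\tau)$. Write $\langle x_a\rangle$ and $\Gamma_{ab}$ for the means and covariances of this Gibbs measure on $K_H$, and $[v]$ for the set of copies of $v$. Gaussian integration by parts gives $\E\,\zeta_v\langle x_a\rangle=\sqrt{\tau_v}\,\E\sum_{b\in[v]}\Gamma_{ab}$, and therefore
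\begin{equation}
2\tau\mathcal F_H'=\sum_v\tau_v\E X_v^2-\frac1L\sum_a\tau_a\E\big(X_a-\langle x_a\rangle\big)^2+\E\Lambda,\qquad
\Lambda=\frac1L\sum_v\tau_v\sum_{\substack{a,b\in[v]\\a\ne b}}\Gamma_{ab}.
\end{equation}
For $G$ itself $\Lambda=0$, and $\langle x_v\rangle=\E[X_v\mid Y]$ has the least mean squared error among all functions of $Y$. Subtracting and integrating up to any $\tau^*$, we obtain
\begin{equation}
D(0)\le D(\tau^*)+\int_0^{\tau^*}\frac{\E\Lambda}{2\tau}\dd\tau.
\label{interp}
\end{equation}
Only correlations between different copies of the same node remain. We need three estimates: one at all noise levels, one for strong noise, and one for weak noise. The first is the only place where the absence of short cycles enters.

\begin{lemma}\label{loops}
The covariances satisfy
\begin{equation}
\Gamma_{ab}\ge0,\qquad\sum_b\Gamma_{ab}\tau_b\le1,\qquad
\Gamma_{ab}\le\sum_{c:\,\operatorname{dist}(a,c)=k}\Gamma_{cb}\quad\text{for }0\le k\le\operatorname{dist}(a,b).
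\label{cov}
\end{equation}
Consequently $\Lambda\le\eta n$.
\end{lemma}

\begin{proof}
We use the continuous Holley and FKG inequalities~\cite{KR}. If two densities satisfy $p(x\wedge y)p'(x\vee y)\ge p(x)p'(y)$ for all $x,y$, then $p'$ stochastically dominates $p$. If this holds with $p'=p$, then increasing functions are nonnegatively correlated. Our Gibbs measure is a product density restricted to a set closed under $\wedge$ and $\vee$, so $\Gamma_{ab}\ge0$.

Consider the conditional law on a set $U$ of nodes, given the values at its neighbors. Suppose a second choice of these boundary values and of the centers $Y_a$ exceeds the first by at most $s\ge0$ in each coordinate. Let $p$ be the second conditional density, and let $p'$ be the first, translated by $s$ in every coordinate. These satisfy Holley's condition: the constraints $x_a\le x_b$ are preserved by translation, minimum, and maximum, and Gaussians of equal variance are ordered in $\lr$ by their centers. So each conditional mean rises by at most $s$.

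Taking $U$ to be all nodes, raising every center by $s$, and differentiating gives the second inequality in Eq.~\eqref{cov}. For the third we may assume $k\ge1$. Let $U$ be the ball of radius $k-1$ around $a$, and let $\psi$ be the conditional mean of $x_a$, a function of the coordinates $x_c$ at distance $k$. By the previous paragraph $\sum_cx_c-\psi$ is increasing. Hence $\Gamma_{ab}=\operatorname{Cov}(\psi,x_b)\le\sum_c\Gamma_{cb}$.

If the ball of radius $R$ around $v$ in $G$ is a tree, then the balls of radius $R$ around the copies of $v$ in $H$ are disjoint. Summing the third inequality over $k=0,\dots,R$ and over $a$ then counts each node $c$ at most once, so
\[
(R+1)\sum_{\substack{a,b\in[v]\\a\ne b}}\Gamma_{ab}\le\sum_{b\in[v]}\ \sum_{c\in H}\Gamma_{cb}.
\]
Multiply by $\tau_v/L$ and sum over such $v$. By the second inequality, each of the $Ln$ nodes $c$ contributes at most $1/L$ on the right. So these nodes $v$ contribute at most $n/(R+1)$ to $\Lambda$. By the same inequality, each of the other $n_R$ nodes contributes at most $1$.
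\end{proof}

\begin{lemma}\label{small}
For $\tau\le1$ we have $\E\Lambda\le3n\tau^{1/6}$.
\end{lemma}

\begin{proof}
Let $P_{vu}=\ell_vJ_{uv}$ for $u\prec v$, and zero otherwise. By Eq.~\eqref{kkt} this matrix is substochastic, and it does not increase $\sum_vx_v/\ell_v$ on nonnegative vectors $x$. For $x\in K_G$ we have
\[
(I-P)x\ge0,\qquad\sum_v\frac{(x-Px)_v}{\ell_v}=\sum_vJ_{v1}x_v\le n.
\]
For $0<\epsilon\le1$ put $A=\epsilon\sum_{j\ge0}(1-\epsilon)^jP^j$, which is also substochastic. A walk with transition matrix $P$ visits no node twice, so $A_{vu}\le\epsilon$. Since $I-A=\sum_{j\ge0}(1-\epsilon)^{j+1}P^j(I-P)$, we get
\begin{equation}
(I-A)x\ge0,\qquad\sum_v\frac{(x-Ax)_v}{\ell_v}\le\frac n\epsilon\qquad(x\in K_G).
\label{tv}
\end{equation}

Let $\xi_v=L^{-1}\sum_{a\in[v]}\langle x_a\rangle$ and $\chi_{uv}=L^{-1}\sum_{a\in[u],\,b\in[v]}\Gamma_{ab}$. Edges lift to perfect matchings, so $\xi\in K_G$. By Eq.~\eqref{cov}, $\chi_{uv}\ge0$ and $\sum_v\chi_{uv}\tau_v\le1$. Set $B_v=\sqrt{\tau_v}\,(\xi-A\xi)_v$. Then $B_v\ge0$ and $\sum_vB_v\le n\sqrt\tau/\epsilon$ by Eq.~\eqref{tv}, and
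\[
B_v':=\frac{\partial B_v}{\partial\zeta_v}=\tau_v\chi_{vv}-\sum_uA_{vu}\chi_{uv}\tau_v\in[-1,1].
\]
Summing over $v$ gives $\Lambda\le\sum_v\tau_v\chi_{vv}\le\epsilon n+\sum_vB_v'$. Integration by parts and Cauchy--Schwarz give
\[
(\E B_v')^2=(\E\,\zeta_vB_v)^2\le\E B_v\cdot\E\,\zeta_v^2B_v
=\E B_v\,(\E B_v+\E\,\zeta_vB_v')\le\E B_v\,(\E B_v+1).
\]
Together with $B_v'\le1$, this yields $\E B_v'\le(2\E B_v)^{1/2}$. Hence $\E\Lambda\le\epsilon n+n(2\sqrt\tau/\epsilon)^{1/2}$, and we take $\epsilon=\tau^{1/6}$.
\end{proof}

\begin{lemma}\label{large}
For all $\tau>0$ we have $D(\tau)\le Cn/\sqrt\tau$.
\end{lemma}

\begin{proof}
Let $\alpha_v=X_v-\max_{u\prec v}X_u$ and $\beta_v=\min_{w\succ v}X_w-X_v$, where an empty maximum is $0$ and an empty minimum is $1$. Stanley's volume-preserving transfer map~\cite{Stanley} shows that $\alpha$ is uniform in the chain polytope. This is the set of nonnegative vectors whose sum along every directed path is at most $1$. It is closed under decreasing coordinates, so the density $p_v$ of $\alpha_v$ is nonincreasing. It also contains $\ell$. The pyramids with apex $\ell$ over its $n$ coordinate facets have disjoint interiors and relative volumes $\ell_vp_v(0)/n$. Thus $\sum_v\Pr(\alpha_v\le s\ell_v)\le sn$ for all $s>0$, and the same holds for $\beta$. With $d_v=\frac12\min(\alpha_v,\beta_v)$ we conclude that
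\begin{equation}
\sum_v\Pr\big(\sqrt{\tau_v}\,d_v\le\omega\big)\le\frac{4\omega n}{\sqrt\tau}.
\label{gaps}
\end{equation}

Normalize the weight at each node to be the Gaussian density with mean $Y_v$ and variance $1/\tau_v$. This does not change $D$. The integral over $K_G$ is now at most $1$, while $K_H$ contains the box $\prod_a[X_a-d_a,X_a+d_a]$. Hence
\[
D(\tau)\le\sum_v\E\,\Psi(\sqrt{\tau_v}\,d_v),\qquad
\Psi(\omega)=-\E\ln\big[\Phi(\zeta+\omega)-\Phi(\zeta-\omega)\big],
\]
where $\zeta$ is a standard Gaussian. The function $\Psi$ is positive and decreasing. It is $O(\ln(1/\omega))$ near zero, and splitting at $|\zeta|=\omega/2$ shows that it is $O(e^{-\omega^2/10})$ at infinity. So it is integrable, and Eq.~\eqref{gaps} gives $D(\tau)\le4n\tau^{-1/2}\int_0^\infty\Psi$.
\end{proof}

Now take $\tau^*=\eta^{-2}$ in Eq.~\eqref{interp}. Using Lemma~\ref{small} for $\tau\le\eta^6$ and Lemma~\ref{loops} for larger $\tau$, we find
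\[
D(0)\le Cn\eta+9n\eta+\frac{\eta n}{2}\ln\eta^{-8}.
\]
This proves Eq.~\eqref{reverse}, and with it Eq.~\eqref{main}.

An accurate entropy forces accurate marginals. Apply Jensen's inequality to the left side of Eq.~\eqref{ruozzi}, and pass to the limit using Lemma~\ref{lifts}. This gives
\[
\SB+\sum_v\int_0^1f_v\mu_v\le S+\ln\E\,e^{\sum_vf_v(X_v)}.
\]
Let $f_v$ have Lipschitz constant $\lambda_v$. In the variables $z_v=\Phi^{-1}(x_v)$, the function $\sum_vf_v$ has squared Lipschitz constant at most $\sum_v\lambda_v^2/(2\pi)$, and $X$ is a standard Gaussian conditioned on a convex cone. Such a law is the image of a standard Gaussian under a contraction~\cite{Caffarelli}. By Gaussian concentration, the last term above is at most $\sum_v\E f_v(X_v)+\sum_v\lambda_v^2/(4\pi)$. Optimizing over the $f_v$ yields $\sum_v\big(\lambda_vw_v-\lambda_v^2/(4\pi)\big)\le S-\SB$. The choice $\lambda_v=2\pi w_v$ gives Eq.~\eqref{marg}.

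Our last step is to show that the error can be of order $n/g$. Join two nodes by two directed paths, both leading from the first to the second, with $k\ge1$ interior nodes each. Attach a chain of $2k$ nodes below the first and another above the second. This graph $G$ has $6k+2$ nodes and girth $g=2k+2$. Let $Q$ be the integral operator with kernel $[a(b-a)(1-b)]^k$ for $0\le a\le b\le1$, and zero elsewhere. Let $H$ be the connected $2$-lift. Integrating out the paths and chains gives
\[
Z(G)=c\operatorname{tr}QQ^{\top},\qquad Z(H)=c^2\operatorname{tr}\big[(QQ^{\top})^2\big],\qquad c=[k!\,(2k)!]^{-2}.
\]
The fixed point of $G$ lifts to that of $H$, so $2\SB(G)=\SB(H)\le\ln Z(H)$. Therefore
\[
S-\SB\ge\frac12\ln\frac{(\operatorname{tr}QQ^{\top})^2}{\operatorname{tr}[(QQ^{\top})^2]}.
\]
The right side is positive because $Q$ does not have rank one. Now put $a=\frac13+s/\sqrt k$ and $b=\frac23+s'/\sqrt k$. By Laplace's method the kernel, divided by its maximum, converges in $L^2$ to $e^{-9(s^2-ss'+s'^2)}$, which does not have rank one either. So the right side is bounded below by a positive constant independent of $k$. Both entropies add over disjoint copies of $G$, which completes the proof of Theorem~\ref{acc}.

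In conclusion, belief propagation for linear extensions converges on every directed acyclic graph, and needs only $O(\ln(n/\epsilon))$ sweeps when the degrees and height are bounded. It always gives a lower bound, and it can be wrong by a factor exponential in $n$ only if a positive fraction of the nodes lie near short cycles. Its worst-case error per node at girth $g$ is $g^{-1+o(1)}$, and we do not know whether the factor $\ln g$ can be removed. Our count of sweeps assumes exact integrals. We have not analyzed the Chebyshev truncation used in Ref.~\cite{CM}, or the step-function model at positive temperature.

\end{document}
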